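# Divergence of Tseng's extragradient methods for monotone vector fields in Hadamard manifolds, and sharp step size rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a three-dimensional Hadamard manifold of bounded curvature and a monotone Lipschitz vector field with zeros on which the three Tseng's extragradient methods of Khammahawong, Kumam, Chaipunya and Plubtieng diverge. This happens for all admissible parameters and all initial points far enough from the solution set, and the residual grows asymptotically at the largest possible rate. We then determine how much smaller steps can help, for unconstrained problems with a monotone Γ-Lipschitz field. Without a curvature bound, no prescribed sequence of steps guarantees convergence. With bounded curvature, the steps $\lambda\Gamma^{-1}(n+1)^{-\nu}$, where $\lambda>0$ and $\nu\ge0$, guarantee convergence exactly when $\nu=1/2$ and $\lambda\le\sqrt{2/3}$. With curvature in $[-1,0]$ and initial distance at most $D\ge1$ from a solution, the largest safe constant step has order $1/(\Gamma\sqrt D)$.

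**MSC:** 47J20; 53C20; 65K15; 90C33

**Keywords:** Hadamard manifold; Monotone vector field; Killing field; Tseng's extragradient method; Step size

## 1 Introduction

Variational inequalities go back to Stampacchia [1] and give a common form to minimization, saddle point and equilibrium problems. For a monotone Γ-Lipschitz operator $T$ on a Hilbert space and a closed convex set $K$, Tseng's method [2] reads

$$y_n=\pi_K(x_n-\mu Tx_n),\qquad x_{n+1}=y_n+\mu(Tx_n-Ty_n).$$

If a solution exists and $\mu\Gamma<1$, the method converges weakly from every initial point. Pseudomonotone operators are treated in [3].

Németh [4] posed the problem on an Hadamard manifold $M$. Given a closed geodesic convex set $K$ and a vector field $T$, one seeks $x^*\in K$ with

$$\langle Tx^*,\exp_{x^*}^{-1}y\rangle\ge0,\quad\forall y\in K. \tag{1}$$

Extragradient methods in this setting appear in [5, 6], and methods of Tseng's type in [7, 8]. Khammahawong et al. [9] proposed three methods of Tseng's type, with prescribed steps, with a line search and with self-adaptive steps. Their Theorems 1–3 assert convergence for pseudomonotone Lipschitz fields on every Hadamard manifold, under the Euclidean conditions on the parameters.

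Those proofs use [9, Remark 2]. Applied to a vector and to its negative, that inequality becomes the identity $\exp_x^{-1}y=\exp_x^{-1}z+P_{x,z}\exp_z^{-1}y$, which holds in flat space but not in general. Kristály et al. [10] examined other identities of this kind. The gap leaves open whether the theorems hold for monotone fields, or for smaller steps.

When $K=M$, the iteration of [9] coincides with the Riemannian corrected extragradient method of Zhang, Zhang and Sra [11], studied further in [12–14]. For curvature in $[-1,0]$ and a region of large size $D$, the analysis of [11] uses a step of order $1/(\Gamma\sqrt D)$. Negative curvature is known to increase the query complexity of convex minimization [15]. However, we know of no earlier example showing that this restriction on the step is necessary for monotone fields.

We prove the following results, all for $K=M$.

1. There is a monotone Γ-Lipschitz field with zeros, on a three-dimensional Hadamard manifold of bounded curvature, for which all three methods diverge from every sufficiently distant point. Asymptotically, each step multiplies $\|Tx_n\|^2$ by $1+3\theta_n^2+\theta_n^4$, where $\theta_n=\mu_n\Gamma$. No monotone Γ-Lipschitz field gives a larger factor (Theorem 1).
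2. If unbounded curvature is allowed, every prescribed sequence of steps fails on some monotone problem (Theorem 2).
3. Under bounded curvature, the rule $\theta_n=\lambda(n+1)^{-\nu}$, with $\lambda>0$ and $\nu\ge0$, always succeeds if and only if $\nu=1/2$ and $\lambda\le\sqrt{2/3}$ (Theorem 3).
4. For curvature in $[-1,0]$ and initial distance at most $D\ge1$, the order $1/(\Gamma\sqrt D)$ is optimal for constant steps and monotone fields (Theorem 4).

Our fields are infinitesimal rotations. In the plane, the first half of Tseng's step moves away from the centre and the correction more than recovers the loss. We twist the metric slightly, so that the correction has a component along a second Killing field of exponentially growing length. A conservation law then turns the correction geodesic outward.

Section 2 collects the geometric tools. Section 3 contains the constructions and the four theorems. Section 4 gives further examples, including a strictly monotone field with a unique zero, and Sect. 5 concludes.

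## 2 Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$, and $P_{y,x}$ is parallel transport along the geodesic from $x$ to $y$. Curvature means sectional curvature. Standard facts can be found in [16].

**Definition 1** A vector field $T$ on $M$ is called

(i) *monotone* if $\langle Tx,\exp_x^{-1}y\rangle+\langle Ty,\exp_y^{-1}x\rangle\le0$ for all $x,y$, and *strictly monotone* if the inequality is strict for $x\ne y$;

(ii) *pseudomonotone* if $\langle Tx,\exp_x^{-1}y\rangle\ge0$ implies $\langle Ty,\exp_y^{-1}x\rangle\le0$;

(iii) *Γ-Lipschitz* if $\|P_{y,x}Tx-Ty\|\le\Gamma d(x,y)$ for all $x,y$.

Monotone fields are pseudomonotone. A smooth field is Γ-Lipschitz exactly when $\|\nabla T\|\le\Gamma$ in operator norm.

**Proposition 1** ([16], [17, Lemma 5]) *Let $p\in M$ and $r=d(\cdot,p)$. Then $r$ is convex and*

$$r^2(x)\ge r^2(y)-2\langle\exp_y^{-1}x,\exp_y^{-1}p\rangle+d^2(x,y). \tag{2}$$

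*If the curvature is at least $-1$, then $\operatorname{Hess}r\le\coth r$ away from $p$, and*

$$r^2(x)\le r^2(y)-2\langle\exp_y^{-1}x,\exp_y^{-1}p\rangle+(1+r(y))\,d^2(x,y). \tag{3}$$

A *Killing field* is a field $X$ whose flow consists of isometries. Equivalently, $\nabla X$ is skew-symmetric. Along each geodesic it is a Jacobi field. These two properties and nonpositive curvature give the next statement.

**Proposition 2** *If $X$ is a Killing field and $\gamma$ is a geodesic, then $\langle X,\gamma'\rangle$ is constant and $(\frac12\|X\|^2)''\ge\|\nabla_{\gamma'}X\|^2$ along $\gamma$. In particular, $X$ is monotone.*

## 3 Main results

We take $K=M$, so the solutions of (1) are the zeros of $T$. The assumptions of [9] become:

(H1) $T$ has a zero.

(H2) $T$ is pseudomonotone and Γ-Lipschitz.

The first step in [9] asks for $y_n$ with $\langle P_{y_n,x_n}Tx_n-\mu_n^{-1}\exp_{y_n}^{-1}x_n,\exp_{y_n}^{-1}y\rangle\ge0$ for all $y\in K$. For $K=M$, the first vector in this product must vanish. Hence all three methods have the following form.

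**Algorithm T** Given $x_0\in M$ and steps $\mu_n>0$, compute

$$y_n=\exp_{x_n}(-\mu_nTx_n),\qquad x_{n+1}=\exp_{y_n}\mu_n(P_{y_n,x_n}Tx_n-Ty_n).$$

*Remark 1* In each of the three methods the steps stay in an interval $[\mu',\mu'']\subset(0,\infty)$ that does not depend on $x_0$. Algorithm 1 of [9] assumes this. For Algorithms 2 and 3 the intervals are $[\min\{\eta,\tau l/\Gamma\},\eta]$ and $[\min\{\mu_0,\tau/\Gamma\},\mu_0]$, where $\eta,l,\tau,\mu_0$ are their parameters. These bounds use only Lipschitz continuity [9, Lemmas 6 and 8].

*Remark 2* The iterates do not change if $(T,\mu_n)$ is replaced by $(kT,\mu_n/k)$ with $k>0$. Multiplying the metric by a constant changes neither the iterates nor Γ. We may therefore normalize Γ, and normalize bounded curvature to lie in $[-1,0]$.

For a single iteration we write $x,y,x^+,\mu$, and put

$$\theta=\mu\Gamma,\qquad v=P_{y,x}Tx-Ty.$$

We call the geodesics from $x$ to $y$ and from $y$ to $x^+$ the *first* and *second leg*. For the rotation field of angular speed Γ about an axis of Euclidean $\mathbb R^3$, one iteration multiplies the transverse complex coordinate by $1-i\theta-\theta^2$. In that case

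$$\|Tx^+\|^2=(1-\theta^2+\theta^4)\|Tx\|^2. \tag{4}$$

We begin with general estimates. Part (iii) is the argument of [11].

**Lemma 1** *Assume (H1)–(H2), let $p$ be a zero of $T$, and put $r=d(\cdot,p)$.*

*(i) If $T$ is monotone, then $\|Tx^+\|^2\le(1+3\theta^2+\theta^4)\|Tx\|^2$.*

*(ii) We have $r(y)\le(1+\frac12\theta^2)r(x)$ and $d(y,x^+)\le\theta^2r(x)$.*

*(iii) If the curvature is at least $-1$ and $\theta\le1$, then*

$$r^2(x^+)\le r^2(x)-\bigl(1-\theta^2(1+2r(x))\bigr)\mu^2\|Tx\|^2. \tag{5}$$

*Proof* (i) Put $g=P_{y,x}Tx$ and $e=P_{y,x^+}Tx^+-Ty$. Lipschitz continuity gives $\|v\|\le\theta\|g\|$ and $\|e\|\le\theta\|v\|$. Monotonicity on the two legs gives $\langle g,v\rangle\ge0$ and $\langle v,e\rangle\ge0$. Hence

$$\|Tx^+\|^2=\|g-v+e\|^2\le\|g\|^2+\|v\|^2+\|e\|^2+2\|g\|\|e\|\le(1+3\theta^2+\theta^4)\|g\|^2.$$

(ii) Pseudomonotonicity gives $\langle T,\operatorname{grad}r\rangle\ge0$ away from $p$. Also $\|Tx\|\le\Gamma r(x)$. Along $\gamma(t)=\exp_x(-tTx)$, wherever $r>0$, we get

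$$(r\circ\gamma)'\le\langle\gamma'+T,\operatorname{grad}r\rangle\le\Gamma t\|Tx\|\le\Gamma^2t\,r(x).$$

Integration over $[0,\mu]$ gives the first bound. The second follows from $d(y,x^+)=\mu\|v\|\le\mu\theta\|Tx\|$.

(iii) Apply (3) to $x^+$ and subtract (2). Since $\exp_y^{-1}x^+=\exp_y^{-1}x-\mu Ty$ and $\langle Ty,\exp_y^{-1}p\rangle\le0$, we obtain

$$r^2(x^+)\le r^2(x)-d^2(x,y)+(1+r(y))\theta^2d^2(x,y).$$

Finally, $d(x,y)=\mu\|Tx\|$ and $r(y)\le2r(x)$. □

We now construct the manifolds. Fix a smooth convex function $a$ on $[0,\infty)$ such that $a(\rho)=\rho$ on $[0,1]$ and $a'(\rho)=2-1/\rho$ for $\rho\ge2$. Then $1\le a'\le2$ and $\rho\le a\le2\rho$. Let $b>0$ and $c$ be smooth functions with the following properties:

- $b=\cosh\rho$ on $[0,1]$, and $\beta=b'/b$ is nondecreasing;
- $c=0$ on $[0,2]$, and

$$Q:=(1+\beta^2+\beta')|c|+(1+\beta)|c'|+|c''|\le\frac1{100\rho}. \tag{6}$$

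In cylindrical coordinates $(\rho,\varphi,z)$ on $\mathbb R^3$, consider the metric and the field

$$d\rho^2+a(\rho)^2d\varphi^2+\bigl(b(\rho)\,dz+c(\rho)\,d\varphi\bigr)^2,\qquad T=\partial_\varphi. \tag{7}$$

Both $T$ and $\partial_z$ are Killing fields. The zeros of $T$ form the axis, and $\rho$ is the distance to the axis. Off the axis we use the orthonormal frame

$$e_1=\partial_\rho,\qquad e_2=\frac1a\Bigl(\partial_\varphi-\frac cb\,\partial_z\Bigr),\qquad e_3=\frac1b\,\partial_z.$$

Thus $T=ae_2+ce_3$. We write $f=\|T\|=\sqrt{a^2+c^2}$, and $u_i=\langle u,e_i\rangle$ for a tangent vector $u$.

**Lemma 2** *The metric (7) makes $\mathbb R^3$ an Hadamard manifold on which $\rho$ is convex. Its curvature is bounded if $b=\cosh\rho$ everywhere. The field $T$ is monotone, and its least Lipschitz constant is $2$. Along any geodesic with unit velocity $u$, off the axis,*

$$(\tfrac12f^2)''\ge4(1-u_3^2)-8/\rho. \tag{8}$$

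*As a function of $\rho$, $f$ is increasing and $2$-Lipschitz, with $\rho\le f\le2\rho$ and $df/d\rho\to2$ as $\rho\to\infty$.*

*Proof* Near the axis the metric is $d\rho^2+\rho^2d\varphi^2+\cosh^2\rho\,dz^2$, which is smooth on $\mathbb R^3$. On each set $\{\rho\le R\}$ it is uniformly equivalent to the Euclidean metric, and $\rho$ is bounded on paths of finite length. Hence the metric is complete.

Put $\alpha=a'/a$ and $w=(c'-\beta c)/(2a)$. Then

$$[e_1,e_2]=-\alpha e_2-2we_3,\qquad[e_1,e_3]=-\beta e_3,\qquad[e_2,e_3]=0.$$

It follows that $\nabla_{e_1}e_2=-we_3$ and $\nabla_{e_1}e_3=we_2$. Let $A=\nabla e_1=\operatorname{Hess}\rho$ be the shape operator of the cylinders $\rho=\text{const}$, and let $J=\nabla_{e_1}A+A^2$. In the frame $(e_2,e_3)$,

$$A=\begin{pmatrix}\alpha&w\\w&\beta\end{pmatrix},\qquad J=\begin{pmatrix}a''/a+3w^2&w'+2\beta w\\w'+2\beta w&\beta'+\beta^2-w^2\end{pmatrix}. \tag{9}$$

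The cylinders are flat, and $A$ is parallel on each of them. Every tangent plane is spanned by vectors $X$ and $\cos\vartheta\,e_1+\sin\vartheta\,Y$, where $X,Y$ are orthonormal and tangent to a cylinder. By the Gauss, Codazzi and Riccati equations, its curvature is

$$-\cos^2\vartheta\,\langle JX,X\rangle-\sin^2\vartheta\,\det A.$$

It therefore suffices to show that $A$ and $J$ are positive semidefinite.

For $\rho\le2$, both are diagonal with nonnegative entries. For $\rho\ge2$, we have $\beta\ge\tanh1>3/4$ and $1/(2\rho)\le\alpha\le1$. Moreover, (6) gives

$$|w|,\ |\beta w|\le\frac Q{2\rho},\qquad|w'|\le\frac Q\rho,\qquad|J_{12}|\le\frac1{50\rho^2}.$$

Since $J_{11}\ge1/(2\rho^3)$ and $J_{22}\ge1/2$, the matrix $J$ is positive definite. Also $\det A\ge3/(8\rho)-w^2>0$. So the curvature is nonpositive and $\rho$ is convex. If $b=\cosh\rho$, then $J$ and $\det A$ are bounded.

The field $T$ is monotone by Proposition 2. Since $[e_1,T]=0$,

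$$N:=\nabla_{e_1}T=AT=(a'+wc)e_2+\tfrac12(c'+\beta c)e_3.$$

As $\nabla T$ is skew-symmetric and $T$ is parallel within each cylinder, $\nabla_uT=u_1N-\langle u,N\rangle e_1$. Hence $\|\nabla T\|=\|N\|$. For $\rho\le2$ we have $N=a'e_2$, and for $\rho\ge2$ we have $\|N-a'e_2\|\le Q$. In both cases $\|N\|\le2$ and $\|N-2e_2\|\le2/\rho$.

This identifies the Lipschitz constant and gives $\|\nabla_uT\|\ge2\sqrt{1-u_3^2}-2/\rho$. Proposition 2 now yields (8). The assertions about $f$ follow from $f\ge a$, the Lipschitz bound, and $f\,df/d\rho=aa'+cc'=\langle AT,T\rangle>0$. □

For the field (7) we take $\Gamma=2$, so $\theta=2\mu$. The subscripts $x$, $y$ and $+$ denote values at $x$, $y$ and $x^+$. The next lemma shows that the first leg moves outward, and it gives a barrier for the second leg.

**Lemma 3** *For (7), suppose that $\rho_x\ge4$. Then*

$$(1-3/\rho_x)\,\theta^2f_x^2\le\|v\|^2=f_y^2-f_x^2\le\theta^2f_x^2. \tag{10}$$

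*Along the whole geodesic ray from $y$ in the direction $v$, with unit velocity $u$,*

$$\langle u,T\rangle=-\|v\|,\qquad\langle u,\partial_z\rangle=\frac{b_xc_x-b_yc_y}{\|v\|},\qquad b\ge\frac{|b_yc_y-b_xc_x|}{f_y}. \tag{11}$$

*Proof* Apply Proposition 2 to $T$ and $\partial_z$ on the first leg. This gives $\langle P_{y,x}Tx,Ty\rangle=f_x^2$ and $\langle P_{y,x}Tx,\partial_z\rangle=b_xc_x$. Consequently,

$$\|v\|^2=f_y^2-f_x^2=-\langle v,Ty\rangle,\qquad\langle v,\partial_z\rangle=b_xc_x-b_yc_y.$$

The upper bound in (10) is Lipschitz continuity.

The first leg starts tangent to a cylinder, so convexity gives $\rho\ge\rho_x$ along it. Since $bu_3$ is constant there, its unit velocity satisfies $|u_3|\le|c_x|/f_x\le1/\rho_x$. By (8), $(\frac12f^2)''\ge4-12/\rho_x$. The initial derivative of $f^2$ is zero and the leg has length $\mu f_x$, which proves the lower bound in (10).

The two identities in (11) follow from Proposition 2 on the ray. The inequality follows from $|\langle u,\partial_z\rangle|\le b$ and $\|v\|\le f_y$. □

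Fix a smooth function $\chi_0$ equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Let $M_*$ be the manifold (7) with

$$b=\cosh\rho,\qquad c=\varepsilon\chi_0(\rho)/\rho,$$

where $\varepsilon>0$ is fixed and small enough for (6).

**Lemma 4** *For all $\delta\in(0,1)$ and $\bar\theta>0$ there is $R\ge3$ with the following property. On $M_*$, if $\theta\le\bar\theta$, $f_x\ge R$ and $\theta^2f_x\ge R\ln f_x$, then*

$$f_+^2\ge\bigl(1+(1-\delta)(3\theta^2+\theta^4)\bigr)f_x^2.$$

*Proof* All asymptotic notation refers to $R\to\infty$ and is uniform in the admissible $x$ and $\theta$. Implied constants may depend on $\bar\theta$.

By (10), the ratio $\rho_y/\rho_x$ is bounded and $\rho_y-\rho_x\ge(f_y-f_x)/2\to\infty$. Thus $b_xc_x\le\frac12b_yc_y$. Parametrize the ray in Lemma 3 by arc length $s$. By (11), $\cosh\rho\ge\varepsilon\cosh\rho_y/(4\rho_y^2)$ on the ray. Hence

$$\rho(s)\ge\rho_y-3\ln\rho_y\quad\text{for all }s\ge0. \tag{12}$$

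We claim that the ray soon leaves the cylinder through $y$. By convexity, $I=\{s\ge0:\rho(s)\le\rho_y\}$ is an interval. On $I$, (12) gives $a=(1+o(1))f_y$, and (11) gives $au_2+cu_3=-\|v\|$. Therefore

$$u_1^2+u_3^2=1-\frac{\|v\|^2}{f_y^2}+o(1)=\frac{f_x^2}{f_y^2}+o(1)\ge2k^2\quad\text{on }I, \tag{13}$$

where $k>0$ depends only on $\bar\theta$.

The function $u_1=d\rho/ds$ is nondecreasing, and (9) gives

$$du_1/ds=\alpha u_2^2+2wu_2u_3+\beta u_3^2=u_3^2+o(1).$$

On the part of $I$ where $|u_1|\le k$, this derivative is at least $k^2/2$, so that part has length at most $4/k$. By (12), each of the parts where $u_1<-k$ or $u_1>k$ has length at most $3k^{-1}\ln\rho_y$. Hence $I=[0,s_1]$ with $s_1=O(\ln f_x)$, as claimed.

For $s\ge s_1$ we have $b\ge b_y$, so (11) gives $|u_3|\le c_y/\|v\|=o(1)$. At $s_1$ we have $\rho=\rho_y$ and $u_1\ge0$, so (13) gives $u_1=(1+o(1))f_x/f_y$. By Lemma 2,

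$$(\tfrac12f^2)'(s_1)=(2+o(1))f_x,\qquad(\tfrac12f^2)''\ge4-o(1)\quad\text{for }s\ge s_1.$$

The second leg has length $L=\mu\|v\|=(\frac12+o(1))\theta^2f_x$, and $s_1=o(L)$ by hypothesis. Integrating over $[s_1,L]$, we find

$$f_+^2-f_y^2\ge(1-o(1))(4f_xL+4L^2)=(1-o(1))(2\theta^2+\theta^4)f_x^2.$$

Adding (10) proves the lemma. □

**Theorem 1** *The Hadamard manifold $M_*$ has bounded curvature, and $T=\partial_\varphi$ is monotone and satisfies (H1)–(H2) with $\Gamma=2$. For all $0<\mu'\le\mu''$ there is $R_0$ with the following property. If $x_0$ has distance at least $R_0$ from the solution set and $\mu_n\in[\mu',\mu'']$ are arbitrary, then, with $\theta_n=\mu_n\Gamma$, Algorithm T satisfies*

$$\frac{\|Tx_{n+1}\|^2}{\|Tx_n\|^2}\ge1+2\theta_n^2\quad\text{for all }n,\qquad\frac{\|Tx_{n+1}\|^2}{\|Tx_n\|^2}-(1+3\theta_n^2+\theta_n^4)\to0.$$

*In particular, for each of Algorithms 1–3 of [9], every admissible choice of its parameters and every sufficiently distant $x_0$, the distance from $x_n$ to the solution set tends to infinity geometrically.*

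*Proof* The first sentence follows from Lemma 2. Apply Lemma 4 with $\delta=1/3$ and $\bar\theta=2\mu''$. Since $\theta_n\ge2\mu'$, its hypotheses hold whenever $f(x_n)$ is at least some $R_0$. As $f\ge\rho$, induction gives the first inequality, and so $f(x_n)\to\infty$.

For every $\delta$, Lemma 4 then applies at all late iterations. Together with Lemma 1(i), this gives the limit. The last assertion follows from Remark 1 and $\rho\ge f/2$. □

Thus Theorems 1–3 of [9] fail even for monotone fields, and no smaller absolute bound on $\mu_n\Gamma$ repairs them. We next allow the steps to tend to zero.

**Theorem 2** *For every $\Gamma>0$ and every sequence $\mu_n>0$, there are a three-dimensional Hadamard manifold, possibly of unbounded curvature, a monotone Γ-Lipschitz field $T$ with zeros, and a nonempty open set of initial points for which Algorithm T satisfies $\inf_n\|Tx_n\|>0$.*

*Proof* If $\sum\mu_n^2<\infty$, the Euclidean rotation works by (4). Otherwise, normalize $\Gamma=2$ and put

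$$m_n=\sqrt{1+\mu_n^2}-1,\qquad s_n=\sum_{j<n}m_j.$$

Since $s_n\to\infty$, there is a nondecreasing function $G\ge1$ on $[0,\infty)$ with $G(s_n/2)\ge1/m_n$ for all $n$.

Choose a smooth function $\psi$ with $0<\psi\le e^{-\rho}/G$. Define $h$ by $h(0)=0$ and $1/h'(\rho)=\int_\rho^\infty\psi$. Then $h'\ge G$ and $0\le h''\le(h')^2$, so $h'\le h'(0)e^h$. Hence $E=e^h$ is convex and satisfies

$$E\ge e^\rho,\qquad E'=O(E^2),\qquad E''=O(E^3).$$

Choose $b$ as in (7) with $\beta=E'$ for $\rho\ge2$. This is possible because $E'(2)>1$. On $[2,\infty)$, $b$ is then a constant multiple of $e^E$. Put $c=\varepsilon\chi_0e^{-E/4}$. Since $Q=O(\varepsilon E^4e^{-E/4})$, condition (6) holds for small $\varepsilon>0$.

We show by induction that $f(x_n)\ge f(x_0)+s_n$, provided that $f(x_0)$ is large. Assume this for $x=x_n$. Then $\rho_x\ge s_n/2$, so $h'\ge1/m_n$ on $[\rho_x,\infty)$. By (10),

$$f_y\ge(1+m_n)f_x\ge f_x+4m_n.$$

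Thus $\rho_y\ge\rho_x+2m_n$ and $E_y\ge e^2E_x$, which gives $b_xc_x\le\frac12b_yc_y$.

Now (11) and $f_y\le2E_y$ yield

$$b_+\ge\frac{\varepsilon e^{-E_y/4}}{4E_y}\,b_y\ge e^{-E_y/2}\,b_y.$$

The last inequality requires only that $f(x_0)$ be large. It follows that $E_+\ge E_y/2$, and so $h(\rho_+)>h(\rho_y)-1\ge h(\rho_y-m_n)$. Therefore $\rho_+\ge\rho_y-m_n$ and $f_+\ge f_y-2m_n\ge f_x+m_n$. This completes the induction. □

Bounded curvature changes the answer, even if the bound is unknown to the algorithm.

**Theorem 3** *Let $\lambda>0$, $\nu\ge0$ and $\mu_n=\lambda\Gamma^{-1}(n+1)^{-\nu}$. The following are equivalent.*

*(a) On every Hadamard manifold of bounded curvature, for every $T$ satisfying (H1)–(H2) and every $x_0$, Algorithm T converges to a zero of $T$.*

*(b) The same holds for monotone $T$ in dimension three.*

*(c) $\nu=1/2$ and $\lambda\le\sqrt{2/3}$.*

*Proof* Clearly (a) implies (b).

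Suppose that (c) fails. If $\nu>1/2$, then (4) contradicts (b). Otherwise either $\nu<1/2$, or $\nu=1/2$ and $\frac32\lambda^2>1$. In both cases there are $\delta\in(0,1)$, $\kappa>1$ and $k>0$ such that

$$\Pi_n:=\prod_{j<n}\bigl(1+3(1-\delta)\theta_j^2\bigr)^{1/2}\ge k(n+1)^\kappa\quad\text{for all }n.$$

Work on $M_*$, put $f_n=f(x_n)$, and take $R$ from Lemma 4 with $\bar\theta=\lambda$. If $f_n\ge f_0\Pi_n$, then

$$\theta_n^2f_n\ge\frac{\lambda^2f_n}{n+1}\ge\lambda^2(kf_0)^{1/\kappa}f_n^{1-1/\kappa}\ge R\ln f_n,$$

provided that $f_0\ge R$ is large enough, independently of $n$. Lemma 4 then gives $f_{n+1}\ge f_0\Pi_{n+1}$. By induction $f_n\to\infty$, so (b) fails.

Now assume (c), and normalize the curvature to lie in $[-1,0]$. Fix any zero $p$, and put $r=d(\cdot,p)$, $r_n=r(x_n)$ and $L_n=\theta_n^2r_n$. By Lemma 1(ii),

$$r_{n+1}\le r_n+\tfrac32L_n\le\frac{n+2}{n+1}\,r_n.$$

So $L_n$ decreases to a limit $L\ge0$.

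Suppose that $L>0$. Then $r_n/n\to L/\lambda^2\ge\frac32L$. Let $n$ be large. If $r(y_n)\le r_n$, then $r_{n+1}\le r_n+L_n$. If $r(y_n)>r_n$, pseudomonotonicity and convexity of $r$ give

$$\langle\exp_{y_n}^{-1}x_{n+1},\operatorname{grad}r\rangle\le\langle\exp_{y_n}^{-1}x_n,\operatorname{grad}r\rangle\le r_n-r(y_n)<0.$$

In this case $r\ge1$ on the second leg, so $\operatorname{Hess}r\le2$ there. The derivative of $r$ at arc length $s$ is then at most $\min\{1,2s\}$. Since the leg has length at most $L_n$,

$$r_{n+1}\le r_n+\tfrac12L_n+\int_0^{L_n}\min\{1,2s\}\,ds.$$

The two cases together give $\limsup(r_{n+1}-r_n)<\frac32L$, a contradiction. Hence $L=0$.

It follows that $\theta_n^2(1+2r_n)\to0$. By (5), $r_n$ is eventually nonincreasing and $\sum\mu_n^2\|Tx_n\|^2<\infty$. Since $\sum\mu_n^2=\infty$, a subsequence of $\{x_n\}$ converges to a zero $\bar x$. Taking $p=\bar x$ above shows that $d(x_n,\bar x)$ is eventually nonincreasing. Thus $x_n\to\bar x$, which proves (a). □

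Finally, we consider constant steps when both a curvature bound and a distance bound are known. Part (i) below is essentially known [11, 13, 14], and the new assertion is (ii). Lemma 4 would give only the order $\sqrt{(\ln D)/D}$. To remove the logarithm we use a warped product in the sense of Bishop and O'Neill [18].

**Theorem 4** *There is an absolute constant $C$ such that the following hold for all $D\ge1$, $\Gamma>0$ and constant steps $\mu_n=\mu>0$.*

*(i) If $\mu\Gamma<(1+2D)^{-1/2}$, then Algorithm T converges to a zero of $T$ whenever the curvature lies in $[-1,0]$, (H1)–(H2) hold, and $x_0$ is within distance $D$ of a zero.*

*(ii) If $\mu\Gamma\ge CD^{-1/2}$, there are a three-dimensional Hadamard manifold with curvature in $[-1,0]$, a monotone Γ-Lipschitz field $T$, and a point $x_0$ within distance $D$ of a zero, such that $\{x_n\}$ is bounded and $\|Tx_n\|$ is a positive constant.*

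*Proof* (i) By (5), once the distance to a zero is at most $D$, it is nonincreasing from then on. Summing (5) gives $\|Tx_n\|\to0$. So some cluster point is a zero, and the whole sequence converges to it.

(ii) We may assume that $D$ exceeds an absolute constant. Indeed, for smaller $D$ a large $C$ forces $\mu\Gamma\ge1$, and the Euclidean rotation of angular speed $1/\mu$ works by (4).

*The manifold.* In the hyperbolic plane, with metric $g_0$ of curvature $-1$, fix a unit speed geodesic $\ell$ and put $o=\ell(0)$. Let $\ell^\perp$ be the perpendicular geodesic through $o$, and let $\sigma$ be the reflection in $\ell^\perp$. Let $\xi_\pm$ be the signed distance from the geodesic perpendicular to $\ell$ at $\ell(\pm1)$, taken negative at $o$. Any signed distance $\xi$ from a geodesic satisfies

$$\operatorname{Hess}\xi=\tanh\xi\,(g_0-d\xi^2). \tag{14}$$

For large $H$, take a geodesic perpendicular to $\ell^\perp$ at distance $H$ from $o$. Let $\rho$ be the signed distance from it, with $\rho(o)=H$, and put $B=\{\rho\ge0\}$. Seen from $o$, the set $\{\rho\le1\}$ subtends an angle around $\ell^\perp$ that tends to zero as $H\to\infty$. The sets $\{\xi_\pm\ge0\}$ subtend fixed angles less than $\pi$ around $\ell$. Hence the three sets are disjoint for large $H$.

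Let $\omega\in(0,2)$ solve $\omega\sinh\omega-\cosh\omega=3$, and note that $\cosh\omega<4$. Fix two smooth functions:

- a convex function $\chi$ on $\mathbb R$ that vanishes on $(-\infty,0]$, satisfies $\chi'(t)=t$ on $[\frac12,4]$, and is affine on $[5,\infty)$;
- a $\sigma$-invariant cutoff $0\le\phi\le1$ that has compact support in $\{\frac12<\xi_+<4\}\cup\{\frac12<\xi_-<4\}$ and equals $1$ near $\ell([2,1+\cosh\omega])$.

Define on $B$

$$f=\rho-\phi\cdot(\rho-H)+\Lambda\bigl(\chi(\xi_+)+\chi(\xi_-)\bigr).$$

By (14), $\rho$ and $\chi(\xi_\pm)$ are convex on $B$, and the Hessian of $\chi(\xi_+)+\chi(\xi_-)$ is uniformly positive definite on the support of $\phi$. The $C^2$ norm of $\phi\cdot(\rho-H)$ is bounded independently of $H$. So a sufficiently large absolute constant $\Lambda$ makes $f$ convex. The gradient and Hessian of $f$ are bounded independently of $H$. Moreover, $f=\rho$ for $\rho\le1$, and $f\ge\min\{\rho,H\}$.

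Consider the metric $g_0+f^2d\varphi^2$ on $B\times S^1$, with the circles over $\partial B$ collapsed to points. Near $\partial B$ it equals $d\rho^2+\cosh^2\rho\,dz^2+\rho^2d\varphi^2$, so it is a smooth metric on $\mathbb R^3$. It is complete because the projection to $B$ is proper and $1$-Lipschitz.

By the warped product formula [18], each sectional curvature is a convex combination of $-1$ and $-\operatorname{Hess}f(X,X)/f$ for a unit vector $X$. The Killing field $\partial_\varphi$ has norm $f$, and $\|\nabla\partial_\varphi\|=\|\operatorname{grad}f\|$. Thus, for an absolute constant $k\ge1$, the curvature lies in $[-k^2,0]$ and $\partial_\varphi$ is monotone and $k$-Lipschitz.

*The orbit.* Run Algorithm T for $\partial_\varphi$ with step $\mu_H=\omega/\sqrt{\Lambda H}$. The iteration commutes with rotations and with the lift of $\sigma$. It therefore induces a continuous map $\Phi_H:B\to B$ that commutes with $\sigma$.

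Along a geodesic $(q(t),\varphi(t))$, the momentum $j=f^2\dot\varphi$ is constant and

$$\nabla_t\dot q=j^2f^{-3}\operatorname{grad}f. \tag{15}$$

Parametrize both legs by $[0,1]$. The first has $\dot q(0)=0$ and $j=-\mu_Hf_x^2$. The second starts with the negative of the final base velocity of the first, and has $j=\mu_H(f_x^2-f_y^2)$.

Let the initial base point range over a small fixed closed disc around $q_*=\ell(2)$, and let $H\to\infty$. On bounded sets, $f=H+O(1)$. Near $\ell([2,1+\cosh\omega])$, we have $\operatorname{grad}f=\Lambda\xi_+\operatorname{grad}\xi_+$. On the first leg, (15) therefore tends to $\nabla_t\dot q=\omega^2\xi_+\operatorname{grad}\xi_+$. The solution of this equation follows a geodesic perpendicular to $\{\xi_+=0\}$, with $\xi_+(t)=\xi_+(0)\cosh\omega t$. On the second leg the right side of (15) is $O(H^{-2})$, so the limiting motion returns along the same geodesic at constant speed.

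By continuous dependence for differential equations, $\Phi_H$ converges uniformly on the disc to a map $\Phi$. In Fermi coordinates with $g_0=d\xi_+^2+\cosh^2\xi_+\,d\zeta^2$,

$$\Phi(\xi_+,\zeta)=\bigl((\cosh\omega-\omega\sinh\omega)\xi_+,\zeta\bigr)=(-3\xi_+,\zeta).$$

In particular, $\Phi(q_*)=\ell(-2)=\sigma q_*$.

The differential of $\sigma\circ\Phi$ at its fixed point $q_*$ has eigenvalues $3$ and $\cosh3/\cosh1$. Neither equals $1$, so this fixed point has nonzero index and persists under small uniform perturbations. For large $H$ we obtain $q_H$ within distance $1$ of $q_*$, and close enough to it that $\phi(q_H)=1$, with $\Phi_H(q_H)=\sigma q_H$. By symmetry, $\Phi_H(\sigma q_H)=q_H$.

An orbit starting over $q_H$ thus alternates between two circles, on which $\|\partial_\varphi\|=f(q_H)\ge H$. Its initial distance from the zero set is at most $H+3$.

*Normalization.* Multiply the metric by $k^2$, take $H=D/k-3$, and put $T=(\mu_H/\mu)\partial_\varphi$. The curvature now lies in $[-1,0]$, and the initial distance is at most $D$. The field is Γ-Lipschitz as soon as $\mu\Gamma\ge k\omega/\sqrt{\Lambda H}$. This follows from the hypothesis for a suitable absolute $C$. □

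## 4 Examples

The following examples are derived analytically from the constructions above.

*Example 1* The experiments in [9] use $\mu_n=\frac12-\frac1{n+3}$ in Algorithm 1. Take these steps and the $1$-Lipschitz field $T=\frac12\partial_\varphi$ on $M_*$. By Theorem 1, from every sufficiently distant initial point,

$$\|Tx_{n+1}\|/\|Tx_n\|\to\sqrt{29}/4\approx1.346.$$

For the Euclidean rotation with the same Lipschitz constant, (4) gives the limit $\sqrt{13}/4\approx0.901$. By (10), the first leg alone on $M_*$ gives $\sqrt5/2\approx1.118$. So on $M_*$ the correction step speeds up the divergence.

*Example 2* Divergence also occurs for a strictly monotone field with a unique zero. On $M_*$, fix a point $o$ of the axis and put

$$\widetilde T=\partial_\varphi+S,\qquad S=\operatorname{grad}\sqrt{1+d^2(\cdot,o)}.$$

The Hessian of this potential is positive definite, and it is bounded because the curvature is bounded. Hence $\widetilde T$ is strictly monotone and Lipschitz, and its only zero is $o$. We have $\|S\|\le1$. Proposition 2, applied to geodesics from $o$, gives $\langle S,\partial_\varphi\rangle=0$ and $|\langle S,\partial_z\rangle|\le1$.

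Keep the notation $f=\|\partial_\varphi\|$, take $\mu\in[\mu',\mu'']$, and let $\rho_x\to\infty$. On the first leg, convexity gives $\rho\ge\rho_x-\mu''$, and so $|u_3|\le(b_xc_x+1)/(bf_x)=o(1)$. The initial derivative of $\frac12f^2$ in arc length is at least $-2$, and the leg has length $\mu f_x+O(1)$. Thus (8) gives

$$f_y^2\ge(1+4\mu^2-o(1))f_x^2.$$

The correction vector has norm $O(\rho_y)$, and its inner product with $\partial_z$ is $b_xc_x-b_yc_y+O(1)$. As in (12), this gives $\rho_+\ge\rho_y-3\ln\rho_y$. Consequently $f_+^2\ge(1+3\mu^2)f_x^2$ for all large $\rho_x$. All three methods of [9] therefore diverge geometrically from every point sufficiently far from the axis.

*Example 3* A compact constraint set does not guarantee convergence. In Theorem 4(ii), let $K$ be a closed ball whose interior contains a zero of $T$ and the closures of $\{x_n\}$ and $\{y_n\}$. The same sequences satisfy both steps of Algorithm 1 of [9] for this $K$, and for large $D$ we can take $\mu\Gamma<1$. A solution of (1) in the interior of $K$ must be a zero of $T$, so no cluster point of $\{x_n\}$ is a solution.

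## 5 Conclusions

The Euclidean step size rules for Tseng's method do not extend to all Hadamard manifolds, even for monotone fields and bounded curvature in dimension three. For unconstrained problems we found the exact worst-case growth factor of the residual, the power rules that are safe under bounded curvature, and the optimal order of a constant step when curvature and distance bounds are given. The counterexamples do not settle these questions on surfaces, for strongly monotone fields, or for saddle fields of convex–concave functions on product manifolds.
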